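# A SHORT PROOF OF THE YAMAGISHI–YAMADA COMPARISON THEOREM FOR SUBGRADIENT PROJECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ be a non-constant, twice differentiable convex function on a real Hilbert space, with nonempty level set $\{f\le 0\}$. Let $h_1,h_2$ be continuous scalar functions which vanish at zero, are twice differentiable with positive derivative inside their domain, and make $h_i\circ f$ convex. A theorem of Yamagishi and Yamada states that if $-h_1''/h_1'\ge -h_2''/h_2'$, then the subgradient projection relative to $h_1\circ f$ lands at least as close to every point of the level set as that relative to $h_2\circ f$. This paper gives a short, self-contained proof under the original hypotheses. Once both scalar functions are scaled to have slope one at the current value of $f$, the theorem reduces to ordering three real numbers.

**Index Terms**— subgradient projection, level set, monotone approximation, Arrow–Pratt coefficient

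## 1. INTRODUCTION

The subgradient projection, central to Polyak's method [1], approaches the level set of a convex function $f$ by a single explicit step. The step depends on the function chosen to describe the set. Yamagishi and Yamada [2] exploited this freedom by replacing $f$ with a convex composite $h\circ f$. Their main result [2, Theorem 1] ranks the resulting operators by the coefficient $-h''/h'$.

That result is stated in [2] without proof, and I know of no published proof of the full statement. Its ingredients are available, however. In utility theory, $-h''/h'$ is the Arrow–Pratt coefficient, and a larger coefficient corresponds to a concave transformation [3]. Foncel and Treich [4] showed that the Arrow–Pratt ordering implies the ordering by $h/h'$, the "fear of ruin" of Aumann and Kurz. On the operator side, Pauwels [5, Proposition 2.2 and Lemma 2.13] computed how composition changes the step, and compared squared distances for powers of a nonnegative function [5, Proposition 2.14]. The underlying half-space geometry is collected in [6, Fact 2.1].

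These results can be assembled into a proof in four stages:

1. Invert $h_2$ and show that $h_1\circ h_2^{-1}$ is concave.
2. Apply the tangent inequality to this function to obtain $h_1/h_1'\ge h_2/h_2'$.
3. Identify the two operators as projections onto nested half-spaces containing the level set.
4. Compare distances through the obtuse-angle property of a projection.

The aim of this paper is a more direct argument. It needs no inverse function, concave transformation, integral or projection theorem. It uses only the first-derivative test for monotonicity, the gradient inequality and the expansion of a square.

The individual devices are classical. The scale invariance of the operator appears in [5, Proposition 2.1] and [6, Proposition 3.1(i)]. Comparing two functions after dividing them by their slopes at a common point goes back to Pratt [3], and expanding the squared distance is the usual analysis of Polyak's step. The contribution here is to combine them so that a single normalization serves both the scalar and the geometric parts of the proof. The claim of simplicity is relative to the assembled argument above.

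Section 3 contains the proof. Section 4 applies a by-product to the exponential loss considered in [2].

## 2. PRELIMINARIES

Throughout, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The function $f\colon\mathcal H\to\mathbb R$ is convex, twice differentiable and non-constant, with gradient $f'$, and

$$\operatorname{lev}_{\le0}f:=\{x\in\mathcal H\mid f(x)\le0\}\ne\varnothing .$$

Put $\mathcal D:=\{x\in\mathcal H\mid f(x)>\inf f\}$, and fix a set $S$ with $f(\mathcal H)\subset S\subset\mathbb R$. As in [2], $H_f$ denotes the class of continuous functions $h\colon S\to\mathbb R$ such that

- $h(0)=0$;
- $h$ is twice differentiable and $h'>0$ on $\operatorname{int}S$;
- $h\circ f$ is convex.

For $h\in H_f$, the subgradient projection relative to $h\circ f$ fixes the points of $\operatorname{lev}_{\le0}f$ and is given elsewhere by

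$$T_{\mathrm{sp}(h\circ f)}(z):=z-\frac{h(f(z))}{h'(f(z))}\,\frac{f'(z)}{\|f'(z)\|^2}. \tag{1}$$

The first paragraph of the proof of Theorem 1 checks that (1) is well defined.

**Fact 1** (gradient inequality). *If $F\colon\mathcal H\to\mathbb R$ is convex and is differentiable at $z$, then*

$$F(z)-F(y)\le\langle F'(z),z-y\rangle\qquad(\forall y\in\mathcal H).$$

This follows by letting $t\downarrow0$ in $\big(F(z+t(y-z))-F(z)\big)/t\le F(y)-F(z)$.

## 3. COMPARISON OF TWO SUBGRADIENT PROJECTIONS

### 3.1. Key normalization and proof

Multiplying $h$ by a positive constant preserves membership in $H_f$, the coefficient $-h''/h'$ and the operator (1). For a given $z$ we may therefore assume $h'(f(z))=1$. The composites then share one gradient at $z$, and only their values remain to be compared.

**Theorem 1** (Yamagishi and Yamada [2]). *In the setting of Section 2, let $h_1,h_2\in H_f$ satisfy*

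$$-\frac{h_1''(f(x))}{h_1'(f(x))}\ \ge\ -\frac{h_2''(f(x))}{h_2'(f(x))}\qquad(\forall x\in\mathcal D). \tag{2}$$

*Then, for all $z\notin\operatorname{lev}_{\le0}f$ and $y\in\operatorname{lev}_{\le0}f$,*

$$\|T_{\mathrm{sp}(h_1\circ f)}(z)-y\|\le\|T_{\mathrm{sp}(h_2\circ f)}(z)-y\|. \tag{3}$$

*Proof.* Put $r:=f(z)>0$, $g:=f'(z)$ and $a:=\langle g,z-y\rangle$. Since $f(y)<f(z)$, Fact 1 gives $g\ne0$, and convexity makes $f$ unbounded above on the ray from $y$ through $z$. By continuity, $f$ takes every value in $[f(y),\infty)$, so this interval lies in $S$. In particular, $(0,\infty)\subset\operatorname{int}S$ and $h_1(f(y))\le h_1(0)=0$.

Scale $h_1$ and $h_2$ so that $h_1'(r)=h_2'(r)=1$. Every positive number is a value of $f$ on $\mathcal D$, so (2) gives

$$\Big(\frac{h_1'}{h_2'}\Big)'=\frac{h_1'}{h_2'}\Big(\frac{h_1''}{h_1'}-\frac{h_2''}{h_2'}\Big)\le0\quad\text{on }(0,r].$$

The ratio $h_1'/h_2'$ equals $1$ at $r$, so $h_1'\ge h_2'$ on $(0,r]$. Hence the continuous function $h_1-h_2$, which vanishes at $0$, is nondecreasing on $[0,r]$. Together with Fact 1 for $h_1\circ f$, whose gradient at $z$ is $g$, this yields

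$$h_2(r)\ \le\ h_1(r)\ \le\ a+h_1(f(y))\ \le\ a. \tag{4}$$

Finally, $T_{\mathrm{sp}(h_i\circ f)}(z)=z-h_i(r)\,g/\|g\|^2$, so

$$\|T_{\mathrm{sp}(h_i\circ f)}(z)-y\|^2=\|z-y\|^2+\frac{(a-h_i(r))^2-a^2}{\|g\|^2}. \tag{5}$$

By (4), the right-hand side is no larger for $i=1$ than for $i=2$. ∎

**Remark 1.** Write $T_i:=T_{\mathrm{sp}(h_i\circ f)}$.

1. The proof uses neither $f''$ nor the convexity of $h_2\circ f$. It needs (2) only where $0<f(x)\le f(z)$.

2. The proof also bounds the gain. After normalization, $u:=a-h_1(r)$ and $d:=h_1(r)-h_2(r)$ are nonnegative, so $(u+d)^2-u^2\ge d^2$. Since $\|T_1(z)-T_2(z)\|=d/\|g\|$, equation (5) gives

$$\|T_2(z)-y\|^2-\|T_1(z)-y\|^2\ \ge\ \|T_1(z)-T_2(z)\|^2. \tag{6}$$

3. For arbitrary $h_1,h_2\in H_f$, without assuming (2), Fact 1 shows that both normalized values $h_i(r)$ are at most $a$. By (5), inequality (3) is therefore *equivalent* to $h_2(r)/h_2'(r)\le h_1(r)/h_1'(r)$. Thus the scalar comparison in (4) is exactly what the conclusion requires.

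### 3.2. An example concerning the hypotheses

The following example shows why the proof avoids differentiating $h_i$ at zero, and why the convexity of $h_1\circ f$ is needed.

**Example 1.** Let $\mathcal H=\mathbb R$, $f(x)=x^2$, $S=[0,\infty)$ and $h(s)=s^p$ with $p>0$ (compare [5, Corollary 2.7]). Then $\operatorname{lev}_{\le0}f=\{0\}$,

$$-\frac{h''(s)}{h'(s)}=\frac{1-p}{s}\quad(s>0),\qquad T_{\mathrm{sp}(h\circ f)}(z)=\Big(1-\frac1{2p}\Big)z,$$

and $h\in H_f$ exactly when $p\ge1/2$. The choice $p=1/2$ reaches the level set in one step. It is covered by the proof, although $h'$ is unbounded near zero.

The pair $h_1(s)=s^{1/4}$, $h_2(s)=s$ satisfies (2), but $h_1\circ f$ is not convex. Formula (1) gives the points $-z$ and $z/2$, so (3) fails.

## 4. APPLICATION TO THE EXPONENTIAL LOSS

The boosting experiment in [2] uses a function of the form

$$f(x)=\sum_{j=1}^m\exp\langle a_j,x\rangle-\rho\qquad(x\in\mathbb R^n).$$

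Assume that $f$ is non-constant and $\operatorname{lev}_{\le0}f\ne\varnothing$, so that $\rho>0$. On $S=(-\rho,\infty)$, take the function $h_1(s)=\log(1+s/\rho)$ proposed in [2], and take $h_2(s)=s$.

The composite $h_1\circ f$ is convex by Hölder's inequality, and (2) reads $1/(f(x)+\rho)\ge0$. Hence (6) applies. Whenever $r=f(z)>0$ and $f(y)\le0$,

$$\|T_{\mathrm{sp}(f)}(z)-y\|^2-\|T_{\mathrm{sp}(h_1\circ f)}(z)-y\|^2\ \ge\ \frac{\big((r+\rho)\log(1+r/\rho)-r\big)^2}{\|f'(z)\|^2}.$$

This quantifies the one-step improvement over the standard subgradient projection stated in [2, Example 2].

## 5. CONCLUSION

The comparison theorem of Yamagishi and Yamada follows, under its original hypotheses, from one normalization, the chain (4) and the identity (5). The same computation bounds the gain and shows that, within $H_f$, the ratio $h/h'$ at $f(z)$ decides exactly which step is better.
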